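\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Risk Bound for High-Dimensional\\ Classification by Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Shang bounded the excess risk of a sparse neural network classifier when the conditional class probability has a modular structure and the dimension may grow exponentially. We give a short, self-contained proof of their bound that uses no network approximation theorem and no empirical process theory. We also show that their accompanying lower bound is false in high dimensions, and we determine the minimax rate up to a factor $\log n$.
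\end{abstract}

\section{Introduction}

In high-dimensional classification there may be far more features than observations, and one wants to know how much this costs in accuracy. For fixed dimension, optimal rates under a noise condition go back to \cite{MT,AT}, and deep neural networks (DNN) attain them up to logarithms \cite{KOK,ZSZ}. Wang and Shang \cite{WS} studied DNN classifiers when the dimension grows with the sample size.

Let $(\bX,Y)\in[0,1]^d\times\{-1,1\}$ have law $\theta$, and put $\eta_\theta(\bx)=\P(Y=1\mid\bX=\bx)$. The risk $R_\theta(C)=\P(C(\bX)\ne Y)$ is smallest for the Bayes classifier $C^*_\theta=\sgn(2\eta_\theta-1)$, where $\sgn0=1$. A classifier $\widehat C$ built from $n\ge2$ independent copies $(\bX_i,Y_i)$ has excess risk
\[
\cE_\theta(\widehat C)=\E\big[R_\theta(\widehat C)-R_\theta(C^*_\theta)\big].
\]
The main theorem of \cite{WS} on DNN, Theorem 2.2 there, bounds the excess risk of the empirical hinge loss minimizer by a multiple of
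\begin{equation}\label{eq:rate}
C_d\left(\frac{\log^3n+\log^2n\log d}{n}\right)^{s_0}.
\end{equation}
Here $C_d$ is the constant in the noise condition, and $s_0$ does not depend on $d$.

The proof in \cite{WS} imports two substantial results. One is the approximation theorem of Schmidt-Hieber \cite{SH}. The other is a convergence theorem of Kim, Ohn and Kim \cite{KOK}, which rests on the large deviation inequality of \cite{SW} for classes with bracketing entropy. The closest later work is by Zhang, Shi and Zhou \cite{ZSZ}. They treat a related compositional model with $d$ fixed, using a general oracle inequality for truncated Lipschitz losses and a variance bound for the hinge loss.

Our contribution is a direct proof of \eqref{eq:rate}, contained entirely in Section~\ref{sec:upper}. It rests on two observations. First, the Taylor polynomial at a randomly rounded grid point, averaged over the rounding, is a fixed polynomial in boundedly many functions that a ReLU network computes exactly. Only this one polynomial needs approximating, and constant depth suffices. Second, the hinge loss is linear after clipping, so one exponential moment, taken at the scale of the approximation error, bounds the risk. Taylor's theorem and Jensen's inequality are the only tools.

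The ingredients have antecedents. The piecewise linear partition of unity is used in \cite{Y18}, and is combined with Taylor polynomials in \cite{YZ,PZ}. Its description by rounding is the familiar formula for the Lov\'asz extension \cite{Lov}. Evaluating the polynomial only once is an idea from \cite{YZ}. Squaring by sawtooth functions is due to \cite{Y17}, and at constant depth to \cite{PV}; see \cite{Nag} for sharper approximation results by longer constructions. The composition and covering arguments are standard \cite{SH}, and the ramp comparator comes from \cite{KOK}. For clipping and the linearity of the hinge loss, see \cite{SC,Lec,ZSZ}. The exponential moment is a form of the central condition \cite{vE}. What we add is an arrangement in which each step takes a few lines.

Some statements of \cite{WS} cannot be proved as printed.
\begin{itemize}
\item The architecture must exclude very narrow early layers, as the one in the proof of \cite{WS} does.
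\item Sparsity is counted per layer in the definition of the network class in \cite{WS}, but in total in the proof. We prove \eqref{eq:rate} for the total count and every $d$, and for the layerwise count when $\log d\gtrsim\log^2n$. Without that restriction the layerwise statement is false (Proposition~\ref{prop:layer}).
\item The lower bound of order $C_d(\log d/n)^{s_0}$ in \cite[Theorem 2.1]{WS} is false in high dimensions. The dimension enters through a separate additive term, as it does in regression \cite{YT,FG}. Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp} give the correct rate up to a factor $\log n$.
\end{itemize}

Section~\ref{sec:results} describes the classifier and states the results. Section~\ref{sec:proofs} contains the proofs.

\section{Deep neural network classifier and its rate of convergence}\label{sec:results}

We define the classifier in Section~\ref{sec:dnn} and give the risk bounds in Section~\ref{sec:minimax}.

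\subsection{Deep neural network classifier}\label{sec:dnn}

Let $\sigma(x)=x\vee0$, acting coordinatewise, and let $\sigma_{\bm V}(\bm y)=\sigma(\bm y-\bm V)$. A network with $L\ge1$ hidden layers of widths $\bm p=(p_1,\dots,p_L)$ is a function
\[
f(\bx)=\bm W_L\sigma_{\bm V_L}\bm W_{L-1}\cdots\bm W_1\sigma_{\bm V_1}\bm W_0\bx,\qquad\bx\in[0,1]^d,
\]
with $\bm W_l\in\mathbb R^{p_{l+1}\times p_l}$, $\bm V_l\in\mathbb R^{p_l}$, $p_0=d$ and $p_{L+1}=1$. Its parameters are the entries of the $\bm W_l$ and $\bm V_l$.

Among networks with $\|f\|_\infty\le B$ and all parameters in $[-B,B]$, let $\cF(L,s,B,\bm p)$ consist of those with at most $s$ nonzero parameters in total. Let $\cF'(L,s,B,\bm p)$ consist of those with at most $s$ nonzero entries in each $\bm W_l$ and each $\bm V_l$. Given a class $\cF$ and the hinge loss $\phi(x)=(1-x)_+$, the classifier is
\[
\widehat C_{\phi,n}=\sgn\widehat f_{\phi,n},\qquad
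\widehat f_{\phi,n}\in\argmin_{f\in\cF}\sum_{i=1}^n\phi(Y_if(\bX_i)).
\]
Any measurable choice of minimizer is allowed.

\subsection{Minimax rates in high dimensions}\label{sec:minimax}

For $\beta>0$ and $r=\lceil\beta\rceil-1$, the $\beta$-H\"older norm of $h$ is
\[
\sum_{|\bm\nu|\le r}\|\partial^{\bm\nu}h\|_\infty+\sum_{|\bm\nu|=r}\sup_{\bx\ne\bx'}\frac{|\partial^{\bm\nu}h(\bx)-\partial^{\bm\nu}h(\bx')|}{\|\bx-\bx'\|_\infty^{\beta-r}}.
\]
As in \cite{SH,WS}, let $\cG$ be the class of compositions $g_q\circ\cdots\circ g_0$ of modules
\[
g_u:[a_u,b_u]^{d_u}\to[a_{u+1},b_{u+1}]^{d_{u+1}},\qquad[a_0,b_0]=[0,1],\quad d_0=d,\quad d_{q+1}=1,
\]
where each component of $g_u$ is a function of $t_u\ge1$ of its variables and has $\beta_u$-H\"older norm at most $K_u$.

\begin{assumption}\label{as:noise}
For given $\alpha\ge0$ and $C_d$, we have $\P(|\eta_\theta(\bX)-\frac12|\le\eps)\le C_d\eps^\alpha$ for all $\eps>0$.
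\end{assumption}

Taking $\eps=1$ shows that $C_d\ge1$. Fix $c\in(0,\frac12]$. The space $\Theta$ consists of the laws with class-conditional densities such that $\eta_\theta\in\cG$, Assumption~\ref{as:noise} holds, and $c\le\P(Y=1)\le1-c$. Put
\[
\beta_u^*=\beta_u\prod_{v>u}(\beta_v\wedge1),\qquad
\rho=\max_u\frac{t_u}{\beta^*_u},\qquad
s_0=\frac{\alpha+1}{\alpha+2+\rho},\qquad
s_1=\frac{\rho}{\alpha+2+\rho},\qquad
k=t_0\cdots t_q.
\]
The exponents $s_0,s_1$ are those of \cite{WS}. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $q,\bm t,\bm\beta,\bm a,\bm b,\bm K,\alpha$ and on the constants in conditions (i)--(iv) below. They never depend on $n$, $C_d$, $d$ or $d_1,\dots,d_q$.

A lower bound requires the class to be nondegenerate. The following condition is not needed for the upper bounds.

\begin{assumption}\label{as:rich}
For $0\le u\le q$ there is $z_{u+1}\in(a_{u+1},b_{u+1})$ with $|z_{u+1}|<K_u$, and $z_{q+1}=\frac12$. Some index $u^*$ attaining $\rho$ satisfies $t_{u^*}\le\min(d_0,\dots,d_{u^*})$.
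\end{assumption}

Let $\psi(\eps)=1\wedge C_d\eps^\alpha$, and define
\begin{equation}\label{eq:rn}
\eps_n=\max\{\eps\in(0,1]:n\eps^2\psi(\eps)\le\eps^{-\rho}+\log d\},\qquad r_n=\eps_n\psi(\eps_n).
\end{equation}
In explicit terms,
\begin{equation}\label{eq:explicit}
\bar r_n\wedge1\lesssim r_n\lesssim C_d\,\bar r_n,\qquad\text{where}\quad\bar r_n=n^{-s_0}+\left(\frac{\log d}{n}\right)^{\frac{\alpha+1}{\alpha+2}}.
\end{equation}
Indeed, the positive root $\bar\eps$ of $n\eps^{\alpha+2}=\eps^{-\rho}+\log d$ satisfies $\bar\eps^{\alpha+1}\asymp\bar r_n$ and $\eps_n\le\bar\eps$, which gives the second inequality. For the first, either $r_n=1$ or $r_n=(\eps_n^{-\rho}+\log d)/(n\eps_n)\ge\bar\eps^{\alpha+1}$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:rich} there are constants $C_0,D_1>0$ such that, if $C_d\ge C_0$,
\[
\inf_{\widehat C}\sup_{\theta\in\Theta}\cE_\theta(\widehat C)\ge D_1r_n.
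\]
\end{theorem}

For bounded $d$ and $C_d$ this has the order $n^{-s_0}$ stated in \cite{WS}. We now state the main theorem. Write
\[
\Lambda=\log^3n+\log^2n\log d,\qquad N_n=(n/\Lambda)^{s_1},
\]
and let $L_0$ be the constant of Lemma~\ref{lem:approx} below.

\begin{theorem}\label{thm:upper}
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $L\asymp\log n$;
\item $\max_{0\le l\le L}p_l\asymp d\vee N_n$, where the first $L_0$ hidden layers have width $\gtrsim N_n$ and the others have width at least $3$;
\item $s\asymp N_n\log n$;
\item $B\asymp(n/\Lambda)^{s_0/(\alpha+1)}$.
\end{enumerate}
Then there is a constant $D_2$ such that the classifier trained over $\cF(L,s,B,\bm p)$ satisfies
\[
\sup_{\theta\in\Theta}\cE_\theta(\widehat C_{\phi,n})\le D_2C_d\left(\frac{\log^3n+\log^2n\log d}{n}\right)^{s_0}.
\]
Over $\cF'(L,s,B,\bm p)$ the same bound holds with the extra factor $1+\log^2n/\log(nd)$, which is bounded when $\log d\gtrsim\log^2n$.
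\end{theorem}

The restrictions $C_d=O(\log d)$ and $C_d^{1/s_0}\log d=O(n/\log^2n)$ of \cite{WS} are not needed. The lower bounds on the widths in (ii) are left implicit in \cite{WS}, and the architecture in Lemma 3 there satisfies them. Some such condition is necessary: a constraint on the largest width alone allows $p_1=1$, and then every network is a function of one linear form.

We close the section with two comments on sharpness. The first is that a DNN classifier nearly attains $r_n$ once the number of inputs it uses is limited.

\begin{proposition}\label{prop:sharp}
Take $L=L_0$ and $B=2/\eps_n$, and let $s$ and all hidden widths equal $\lceil A'\eps_n^{-\rho}\rceil$ for a large constant $A'$. Train over the networks in $\cF(L,s,B,\bm p)$ whose matrix $\bm W_0$ has at most $k$ nonzero columns. Then $\sup_{\theta\in\Theta}\cE_\theta(\widehat C_{\phi,n})\lesssim r_n\log n$.
\end{proposition}

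Consider the regime highlighted in \cite{WS}, where $\log d\asymp n^\zeta$ with $0<\zeta<s_0/(s_0+1)$, and let $C_d=O(\log d)$. Since $s_0<(\alpha+1)/(\alpha+2)$, \eqref{eq:explicit} shows that $r_n\log n$ is smaller than $C_d(\log d/n)^{s_0}\wedge1$ by a power of $n$. This disproves \cite[Theorem 2.1]{WS}. In this regime \eqref{eq:rate} is a valid upper bound, but it is not the minimax rate.

The second comment is that the layerwise count does require a restriction on $d$.

\begin{proposition}\label{prop:layer}
Let Assumption~\ref{as:rich} hold, with $\alpha=0$, $C_d=1$ and $c<\frac12$. Suppose that $d\ge n$, $\log d=o(\log^2n)$, $p_1=\dots=p_L=d$, and (i)--(iv) hold. For large $n$, every classifier $\widehat C_{\phi,n}$ trained over $\cF'(L,s,B,\bm p)$ satisfies
\[
\sup_{\theta\in\Theta}\cE_\theta(\widehat C_{\phi,n})\gtrsim\left(\frac{\log^2n}{\log d}\right)^{1/2}\left(\frac\Lambda n\right)^{s_0}.
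\]
\end{proposition}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}\label{sec:proofs}

The two proofs are independent of each other. We drop the subscript $\theta$ when the law is fixed.

\subsection{Proof of Theorem \ref{thm:lower}}

We use bump functions as in \cite{AT}, embed them in $\cG$ as in \cite{SH}, and also vary the coordinates they depend on. Two textbook facts are needed.
\begin{itemize}
\item Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}: for $m\ge8$, the cube $\{-1,1\}^m$ contains at least $2^{m/8}$ vectors at pairwise Hamming distance at least $m/8$.
\item Fano's inequality \cite{Yu}: if $R\ge2$ laws have pairwise Kullback--Leibler divergence at most $K$, then every test among them errs with probability at least $1-(K+\log2)/\log R$ under one of them.
\end{itemize}

\begin{proof}
Write $t=t_{u^*}$, $\beta=\beta_{u^*}$ and $\gamma=\beta^*_{u^*}/\beta$. Let $M$ be the least even integer with $M\ge32\eps_n^{-\rho/t}$, and put $\delta=M^{-\beta\gamma}$. Then $\delta\le\eps_n$, $\delta\asymp\eps_n$ and $M^t\ge\eps_n^{-\rho}$.

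\emph{Conditional probabilities.} Let $I_{-1}=[0,\frac15]$, $I_0=[\frac25,\frac35]$ and $I_1=[\frac45,1]$. Fix a smooth, compactly supported $\chi:\mathbb R\to[-1,1]$ equal to $j$ on $I_j$. Fix a smooth $\varphi:\mathbb R^t\to[0,1]$ supported in $(-\frac12,\frac12)^t$ and equal to $1$ on $[-\frac14,\frac14]^t$. Cut $I_0$ into $M$ equal intervals, and let $I$ be the union of their middle halves. This cuts $I_0^t$ into $M^t$ cubes $Q$ with centers $\bm y_Q$. For signs $\omega=(\omega_Q)$, put
\[
h_\omega(\bm y)=\chi(y_1)+M^{-\beta}\sum_Q\omega_Q\,\varphi\big(5M(\bm y-\bm y_Q)\big).
\]
The bumps have disjoint supports, so the second term has derivatives of order $j$ of size $O(M^{j-\beta})$. Hence $h_\omega$ has $\beta$-H\"older norm $O(1)$.

There is a constant $c_1\in(0,\frac14]$ such that, for every $\omega$ and every set $J$ of $t$ coordinates,
\[
\eta_{J,\omega}(\bx)=\tfrac12+c_1\sgn(h_\omega(\bx_J))\,|h_\omega(\bx_J)|^\gamma
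\]
belongs to $\cG$. To see this, note that by Assumption~\ref{as:rich}, $z_{u+1}+\lambda_uF$ is an admissible component of $g_u$ whenever $F$ depends on at most $t_u$ variables, has $\beta_u$-H\"older norm $O(1)$, and $\lambda_u>0$ is a small constant. For $u<u^*$ use $t$ such components to pass on an affine copy of $\bx_J$. For $u=u^*$ let $F$ undo the affine map and apply $h_\omega$. For $u>u^*$ take $F(y)=\sgn(y-z_u)|y-z_u|^{\beta_u\wedge1}$. Set all unused components equal to $z_{u+1}$.

Apply the Varshamov--Gilbert bound with $m=M^t/2$, and append to each vector its negative. This gives at least $2^{M^t/16}$ patterns $\omega$ with $\sum_Q\omega_Q=0$, any two differing on at least one eighth of the cubes. Let $J$ range over $\lfloor d/t\rfloor$ disjoint blocks. The number $R$ of pairs $(J,\omega)$ satisfies $R\ge4$ and $\log R\gtrsim M^t+\log d$.

\emph{Marginal law.} Let $\mu$, $\mu_{-1}$ and $\mu_1$ be uniform on $I^d$, $I_{-1}^d$ and $I_1^d$. Give $\bX$ the law $w\mu+\frac{1-w}2(\mu_{-1}+\mu_1)$, where $w=c_2\psi(\delta)$ and $0<c_2\le c_1^\alpha$. By symmetry $\P(Y=1)=\frac12$. The variable $|\eta_{J,\omega}(\bX)-\frac12|$ equals $c_1\delta$ with probability $w\le C_d(c_1\delta)^\alpha$, and equals $c_1$ otherwise. So all $R$ laws lie in $\Theta$ if $C_d\ge C_0:=c_1^{-\alpha}$.

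\emph{Testing.} Any two of the Bayes classifiers disagree with $\mu$-probability at least $\frac18$. For the same block this follows from the choice of patterns, and for different blocks they are independent symmetric signs under $\mu$. The divergence between Bernoulli laws with means $x,y$ is at most $(x-y)^2/(y(1-y))$. So, by \eqref{eq:rn}, the divergence between any two sample laws is at most
\[
2nw\delta^2\le2c_2\,n\eps_n^2\psi(\eps_n)\le2c_2(M^t+\log d)\le\tfrac14\log R
\]
for small $c_2$. Apply Fano's inequality to the test that selects the Bayes classifier nearest to $\widehat C$ in $L^1(\mu)$. For some $\theta$, we get $\mu(\widehat C\ne C_\theta^*)\ge\frac1{16}$ with probability at least $\frac14$. Thus $\cE_\theta(\widehat C)\ge2c_1\delta w/64\gtrsim r_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We construct one good network, count the networks, and compare the minimizer with the good network. Write
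\begin{equation}\label{eq:clip}
\clip(y)=(-1)\vee(y\wedge1)=\sigma(y+1)-\sigma(y-1)-\sigma(1).
\end{equation}

\begin{lemma}\label{lem:approx}
There are constants $L_0$ and $A$ such that, for every $\eta\in\cG$ and $0<\eps\le\frac12$, some network $f_0$ satisfies
\begin{equation}\label{eq:comparator}
|f_0|\le1,\qquad f_0=\sgn(2\eta-1)\quad\text{on }\{|\eta-\tfrac12|>\eps\}.
\end{equation}
It uses at most $k$ inputs and at most $L_0$ hidden layers, the last of width $3$. It has at most $A\eps^{-\rho}$ hidden nodes and nonzero parameters, and its parameters are bounded by $1/\eps$.
\end{lemma}

\begin{proof}
Fix an integer $N\ge2$. Call a function on a fixed cube \emph{small} if it is computed by a network with $O(1)$ layers, $O(N)$ nodes, and $O(N)$ nonzero parameters of size $N^{O(1)}$. Since $y=\sigma(y)-\sigma(-y)$, two nodes pass a value through a layer. Hence substituting small functions into a small function of $O(1)$ variables gives a small function.

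\emph{Step 1: polynomials.} Let $T(x)=\operatorname{dist}(Nx,\mathbb Z)\in[0,\frac12]$, and define $G$ by
\[
x^2=G(x)+N^{-2}T(x)^2.
\]
Where $j$ is the integer nearest to $Nx$, we have $G(x)=2jx/N-j^2/N^2$. So on a fixed interval containing $[0,\frac12]$, both $G$ and $T$ are continuous and piecewise linear with $O(N)$ pieces, and they are small. If a small $F$ is within $\delta$ of $x^2$ on this interval, then the small function $G+N^{-2}F\circ T$ is within $N^{-2}\delta$. Starting from $F=0$, a fixed number of iterations gives error $O(N^{-r})$ for any fixed $r$. Since $4xy=(x+y)^2-(x-y)^2$, the same holds for products, and hence for any fixed polynomial on a fixed cube.

\emph{Step 2: H\"older functions.} Let $h$ have $\beta$-H\"older norm $O(1)$ on a fixed cube, which we rescale to $[0,1]^t$. Put $M=\lceil N^{1/t}\rceil$. Given $\bx$, take a single $U$ uniform on $[0,1)$ and round $\bx$ to the random grid point
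\[
\bm Z=\big(\lfloor Mx_i+U\rfloor/M\big)_{i\le t}\in\{0,\tfrac1M,\dots,1\}^t.
\]
We have $\bm Z=\bm z$ exactly when $M(z_i-x_i)\le U<1-M(x_i-z_i)$ for all $i$. Therefore
\[
\P(\bm Z=\bm z)=\sigma\Big(1-M\max_i\sigma(x_i-z_i)-M\max_i\sigma(z_i-x_i)\Big).
\]
As a function of $\bx$ this is a network with $O(1)$ nodes, because $x\vee y=x+\sigma(y-x)$.

Expand the Taylor polynomial of $h$ at $\bm z$ in monomials, as $\sum_{|\bm\nu|<\beta}c_{\bm\nu}(\bm z)\bx^{\bm\nu}$. Its coefficients are $O(1)$. Since $\|\bm Z-\bx\|_\infty\le1/M$, Taylor's theorem gives
\[
h(\bx)=\sum_{|\bm\nu|<\beta}\bx^{\bm\nu}\,\E c_{\bm\nu}(\bm Z)+O(N^{-\beta/t}).
\]
Each function $\bx\mapsto\E c_{\bm\nu}(\bm Z)=\sum_{\bm z}c_{\bm\nu}(\bm z)\P(\bm Z=\bm z)$ is $O(1)$, and it is small because the grid has $O(N)$ points. Apply Step 1 to the fixed polynomial $\sum_{\bm\nu}\bx^{\bm\nu}y_{\bm\nu}$. This gives a small function within $O(N^{-\beta/t})$ of $h$.

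\emph{Step 3: compositions.} In $\eta=g_q\circ\cdots\circ g_0$, at most $k$ variables at each level feed into the output. Discard the others. Approximate each remaining component of $g_u$ by Step 2, and truncate the result to $[a_{u+1},b_{u+1}]$. The composition $\widetilde\eta$ of these approximations is small. Replace the modules one at a time, starting with $g_0$. Since $g_q\circ\cdots\circ g_{u+1}$ is H\"older continuous with exponent $\beta_u^*/\beta_u$,
\[
\|\widetilde\eta-\eta\|_\infty\lesssim\sum_uN^{-\beta_u^*/t_u}\lesssim N^{-1/\rho}.
\]
Choose $N\asymp\eps^{-\rho}$ so that this error is at most $\eps/2$. Then $f_0=\clip((2\widetilde\eta-1)/\eps)$ is small and satisfies \eqref{eq:comparator}. By \eqref{eq:clip}, its last hidden layer has three nodes, with output weights $\pm1$.

\emph{Step 4: size of the parameters.} All parameters are at most $\eps^{-j}$ in absolute value, for a constant integer $j$. Multiply the incoming weights and the shifts of each hidden layer by $\eps^j$, and insert after it $j$ layers $\bm y\mapsto\sigma(\bm y/\eps)$. The function is unchanged, and the depth and size grow by a constant factor.
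\end{proof}

A \emph{$\delta$-net} of a class $\cF$ is a finite set of measurable functions such that every $f\in\cF$ is uniformly within $\delta$ of one of them.

\begin{lemma}\label{lem:net}
Let $s,B\ge1$ and $P=\max_{0\le l\le L}p_l$. Then $\cF(L,s,B,\bm p)$ has a $1/n$-net of size $e^H$ with
\[
H\lesssim s\{L\log(2sB)+\log(nP)\}.
\]
\end{lemma}

\begin{proof}
Round each parameter toward zero to a multiple of $\delta=n^{-1}(2sB)^{-L-1}$. Before and after rounding, each of the layer maps $l=0,\dots,L$ is $sB$-Lipschitz in the maximum norm, and its input has norm at most $(sB)^l$. Rounding one layer therefore moves the final output by at most $s\delta(sB)^L$, and rounding all $L+1$ moves it by at most $1/n$. A rounded network is described by $s$ positions and $s$ values. So there are at most $\{2(L+1)P^2\cdot3B/\delta\}^s$ of them.
\end{proof}

\begin{lemma}\label{lem:risk}
Let $0<\eps\le1$ and $w=\P(|\eta(\bX)-\frac12|\le\eps)$. Suppose that a class $\cF$ has a $1/n$-net of size $e^H$ and contains a function $f_0$ satisfying \eqref{eq:comparator}. Then the classifier trained over $\cF$ satisfies
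\[
\cE(\widehat C_{\phi,n})\le12\eps w+\frac{4H}{n\eps}+\frac3n.
\]
\end{lemma}

\begin{proof}
For measurable $g$ with $|g|\le1$, put
\[
\Delta(g)=\E[Y(C^*-g)(\bX)]=\E\big[|2\eta-1|\,|C^*-g|(\bX)\big].
\]
A wrong sign forces $|C^*-g|\ge1$, so $R(\sgn g)-R(C^*)\le\Delta(g)$.

Let $\xi=Y(g-f_0)(\bX)$, so that $|\xi|\le2$. Where $|\eta-\frac12|>\eps$ we have $f_0=C^*$, and hence $\eps\xi^2\le|2\eta-1||C^*-g|$. The remaining set has probability $w$. Thus
\[
\E\xi=\Delta(f_0)-\Delta(g)\le4\eps w-\Delta(g),\qquad\eps\,\E\xi^2\le4\eps w+\Delta(g).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
\[
\E e^{\eps\xi/2}\le\exp\Big\{\frac\eps2\Big(6\eps w-\frac{\Delta(g)}2\Big)\Big\}.
\]
By independence, $\E e^{n\eps S(g)/2}\le1$, where
\[
S(g)=\frac1n\sum_{i=1}^nY_i(g-f_0)(\bX_i)+\frac{\Delta(g)}2-6\eps w.
\]
Let $g_1,g_2,\dots$ be the clipped members of the net. Jensen's inequality gives
\[
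\E\max_jS(g_j)\le\frac2{n\eps}\log\sum_j\E e^{n\eps S(g_j)/2}\le\frac{2H}{n\eps}.
\]

Now take $\widehat g=\clip(\widehat f_{\phi,n})$, which has the same sign as $\widehat f_{\phi,n}$. For $y=\pm1$ we have $1-y\widehat g\le\phi(y\widehat f_{\phi,n})$ and $1-yf_0=\phi(yf_0)$. Minimality of $\widehat f_{\phi,n}$ therefore yields
\begin{equation}\label{eq:basic}
\sum_{i=1}^nY_i(\widehat g-f_0)(\bX_i)\ge0.
\end{equation}
Since $S$ is $\frac32$-Lipschitz in the uniform norm,
\[
\frac{\Delta(\widehat g)}2-6\eps w\le S(\widehat g)\le\max_jS(g_j)+\frac3{2n}.
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a large constant $\kappa$, put
\[
\eps=\kappa N_n^{-1/\rho}=\kappa(\Lambda/n)^{1/(\alpha+2+\rho)}.
\]
We must show that $\cE_\theta(\widehat C_{\phi,n})\lesssim C_d\eps^{\alpha+1}$. This is trivial if $\eps>\frac12$, since $C_d\ge1$. Otherwise $N_n\ge(2\kappa)^\rho$, so $N_n$ and $n$ are large. For large enough $\kappa$, conditions (i)--(iv) then give
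\[
L\ge L_0,\qquad p_1,\dots,p_{L_0}\ge A\eps^{-\rho},\qquad s\ge A\eps^{-\rho}+3L,\qquad B\ge1/\eps.
\]
Take the network of Lemma~\ref{lem:approx}, copy its last three nodes forward to depth $L$, and give unused nodes zero parameters. This shows that $f_0\in\cF(L,s,B,\bm p)$.

Lemma~\ref{lem:net} gives $H\lesssim N_n\log n\,(\log^2n+\log d)\lesssim N_n\Lambda$. By Lemma~\ref{lem:risk} and Assumption~\ref{as:noise},
\[
\cE_\theta(\widehat C_{\phi,n})\lesssim C_d\eps^{\alpha+1}+\frac{N_n\Lambda}{n\eps}\asymp C_d\eps^{\alpha+1}.
\]
Finally, $\cF(L,s,B,\bm p)\subset\cF'(L,s,B,\bm p)\subset\cF(L,(2L+1)s,B,\bm p)$. So the same argument applies to $\cF'$, with
\[
H\lesssim N_n\log^2n\,(\log^2n+\log d)\le N_n\Lambda\{1+\log^2n/\log(nd)\}.\qedhere
\]
\end{proof}

\subsection{Proofs of Propositions \ref{prop:sharp} and \ref{prop:layer}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
If $\eps_n=1$, then $r_n=1$ and there is nothing to prove. Otherwise $\eps_n^{-\rho}+\log d=n\eps_nr_n\le n$. The class contains the network of Lemma~\ref{lem:approx} for $\eps=\eps_n/2$. It is a union of at most $d^k$ classes of networks with at most $k$ inputs. Applying Lemma~\ref{lem:net} to each of them gives
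\[
H\lesssim\log d+\eps_n^{-\rho}\log n\lesssim n\eps_nr_n\log n.
\]
Now apply Lemma~\ref{lem:risk}, using $w\le\psi(\eps_n)$ and $1/n\le r_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:layer}]
Let $N=\lfloor N_n\rfloor$ and $\ell=\lfloor\kappa\log n\rfloor$, with $\kappa>0$ small enough that $3^\ell\le N$. Consider the $V=N\ell^4$ points
\[
\bx_{ij}=\big(i/(N\ell^2),\,j/\ell^2,\,0,\dots,0\big),\qquad0\le i<N\ell^2,\quad0\le j<\ell^2.
\]
We first show, by bit extraction as in \cite{BHLM}, that any signs $\omega_{ij}$ at these points are interpolated by some $f_0\in\cF'(L,s,B,\bm p)$ with $|f_0|\le1$.

Let $\tau$ be the piecewise linear map of $[0,1]$ with values $0,1,0,1$ at $0,\frac13,\frac23,1$, and let $\tau^j$ denote its iterates. It maps both $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By backward induction on $j$, there is $v_i\in[0,1]$ such that $\tau^j(v_i)\ge\frac23$ if $\omega_{ij}=1$ and $\tau^j(v_i)\le\frac13$ if $\omega_{ij}=-1$. Let $v(x_1)$ be the piecewise linear interpolant of the values $v_i$ at the knots $i/(N\ell^2)$. Then
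\[
f_0(\bx)=\clip\Big(6\sum_{j<\ell^2}\sigma\big(\tau^j(v(x_1))-|\ell^2x_2-j|\big)-3\Big)
\]
equals $\omega_{ij}$ at $\bx_{ij}$, because only the $j$th term of the sum can be nonzero there.

To compute $f_0$, first add up the $N\ell^2$ ReLU terms of $v$, taking $N\ell$ at a time. Next compute $v,\tau^\ell(v),\dots,\tau^{\ell(\ell-1)}(v)$ in succession, using that $\tau^\ell$ has $3^\ell\le N$ pieces. Then apply $\tau$ to all of these in parallel $\ell-1$ times, keeping every value. This takes $O(\ell)$ layers, each with $O(N\ell)$ nodes and nonzero parameters, all of size $O(n)$. Since $B$ is at least a fixed positive power of $n$, the rescaling in Step 4 of Lemma~\ref{lem:approx} brings the parameters below $B$ at the cost of a constant factor in depth. For small $\kappa$, the network therefore fits in $\cF'(L,s,B,\bm p)$.

All members of this class are $(sB)^{L+1}$-Lipschitz. Choose disjoint congruent cubes $Q\subset[0,1]^d$, one with a corner $\bx_Q$ at each of the $V$ points, so small that every member oscillates by at most $1/(4n)$ on each. Let $\bX$ be uniform on their union, and let $\eta\equiv\frac12+\sqrt{V/n}$. Since $V/n\to0$, this law belongs to $\Theta$ for large $n$.

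Let $T_Q$ be the sum of the labels observed in $Q$, and choose $f_0$ with $f_0(\bx_Q)=\sgn T_Q$. Inequality \eqref{eq:basic} used only that $f_0$ lies in the class and $|f_0|\le1$, so it holds here. Moving each $\bX_i$ to the corner of its cube gives
\[
\sum_Q\big(|T_Q|-T_Q\,\widehat g(\bx_Q)\big)\le\tfrac12.
\]
Every term is nonnegative. So $T_Q\le-1$ forces $\widehat g(\bx_Q)\le-\frac12$, and then $\widehat C_{\phi,n}\ne C^*$ on all of $Q$.

The variable $T_Q$ is a sum of $n$ independent terms bounded by $1$. Its mean is $2\sqrt{n/V}$ and its variance is asymptotic to $n/V\to\infty$. By the central limit theorem, $\P(T_Q<0)$ tends to a positive constant. Hence
\[
\cE_\theta(\widehat C_{\phi,n})\ge2\sqrt{V/n}\;\P(T_Q<0)\gtrsim(N_n\log^4n/n)^{1/2}.
\]
For $\alpha=0$ we have $(\Lambda/n)^{s_0}=(N_n\Lambda/n)^{1/2}$, and $d\ge n$ gives $\Lambda\asymp\log^2n\log d$. The claim follows.
\end{proof}

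\end{document}
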